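# A Spectral Descent Lemma at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral condition asks that weight matrices and their updates have spectral norm of order $\sqrt{\texttt{fan-out}/\texttt{fan-in}}$. It controls how far features move, but does not by itself say that the loss goes down. The standard convergence proofs for spectral optimizers assume smoothness, and the smoothness constant of a network grows with width or is infinite. We prove that smoothness is unnecessary. On any multilayer perceptron of fixed depth, ReLU included, Muon with momentum $\beta$, weight decay and a small width-independent step lowers the loss at the rate of spectral steepest descent, up to an error $O(1/\log\frac1{1-\beta})$ that does not depend on width or dataset size. This logarithm is sharp. Adding a matrix second moment and randomizing the gradient location makes the error polynomial, so that $\varepsilon$-stationarity takes $O(\varepsilon^{-4})$ steps at every width. With minibatches, a number of examples linear in width is sufficient and necessary. The proof for Muon replaces smoothness by two inequalities of harmonic analysis, applied along the time axis.

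## 1 Introduction

Yang, Simon and Bernstein (2023) proposed measuring every layer of a network in a rescaled spectral norm. They argued that weights and updates of unit size in this norm produce features and feature updates of unit size, and that this is the distance on which deep learning optimizers should be built. Muon (K. Jordan et al., 2024) is such an optimizer: it takes the step of given spectral norm that is best aligned with the momentum.

The purpose of choosing a distance for an optimizer is to obtain a *descent lemma*, a guarantee that steps of a fixed length lower the loss as much as the gradient predicts. For the spectral norm, the length should not depend on width. Yang et al. rely on this informally when they derive learning rates from a first-order expansion of the loss. Analyses of Muon obtain it by assuming that the loss is smooth in the spectral norm (Pethick et al., 2025; Kovalev, 2025; Shen et al., 2025).

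That assumption does not hold uniformly in width (Xu et al., 2026). Take one hidden layer of width $n$, input $1$, and weights $W_1=\sqrt n\,(se_1+e_2)$ and $W_2=e_1^\top/\sqrt n$. Both matrices have the prescribed norm for $|s|\le1$, yet the output $\phi(\sqrt n s)/\sqrt n$ has second derivative $\sqrt n\,\phi''(\sqrt n s)$. For ReLU the constant is infinite at every width. Lipschitz continuity is no substitute. Minimizing a general convex function that is Lipschitz in the spectral norm takes a number of gradient queries that grows with $n$ (Section 5).

This paper proves a width-independent descent lemma nonetheless. It holds for unmodified Muon, from any initialization of bounded spectral norm, for any number of steps, and however far the features move.

### 1.1 Road map for the paper

Let $\theta=(W_1,\dots,W_L)$ denote the weights and $\mathcal L$ the loss. The *slope* at $\theta$, defined in Section 2, is the best rate of descent that one spectrally bounded direction achieves throughout a small neighborhood of $\theta$. Our goal is the following.

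> **Desideratum 1 (Width-independent descent).** For every $\varepsilon>0$ there are a step size $\eta$, a momentum and a horizon $T\ge 1/(\eta\varepsilon)$, the same for all widths and all data, such that
> $$\mathcal L(\theta_T)\le \mathcal L(\theta_0)-\eta\sum_{t<T}\big(\operatorname{slope}(\theta_t)-\varepsilon\big).$$

We need only the upper bounds in the spectral condition.

> **Condition 1 (Spectral scaling; Yang et al., 2023).** At every layer $\ell$ and every step,
> $$\|W_\ell\|_*\le R\sqrt{n_\ell/n_{\ell-1}}\qquad\text{and}\qquad\|\Delta W_\ell\|_*\le 2R\eta\sqrt{n_\ell/n_{\ell-1}}.$$

Muon enforces Condition 1 by construction, and we show that it meets Desideratum 1. The reason is as follows. Momentum aligns each step with *past* gradients, whereas the loss falls when steps align with *future* gradients. Without smoothness, the two can differ greatly on any one time scale. Condition 1 prevents them from differing on all time scales at once. The total discrepancy over all scales is bounded, and a momentum $\beta$ gives access to about $\log\frac1{1-\beta}$ scales.

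### 1.2 Summary of contributions

- We prove a width-independent descent lemma for Muon on deep nonlinear networks (Theorem 1). With exact gradients it is deterministic.
- We show that a damped version of Muon reaches average slope $O(\varepsilon)$ in $O(\varepsilon^{-4})$ steps at every width (Theorem 2).
- We prove that the logarithm in Theorem 1 is optimal (Theorem 3). With constant hyperparameters, Muon's worst-case step count is $\exp(\Theta(1/\varepsilon))$.

The main text treats MLPs. Appendix C extends Theorems 1 and 2 to architectures with weight sharing, residual connections, normalization and attention.

## 2 Preliminaries

**Norms.** We write $\|\cdot\|_*$ for the spectral norm, as Yang et al. do, and $\|\cdot\|_{\rm nuc}$ for its dual, the sum of singular values. For tuples of matrices, $\|\cdot\|_*$ is the maximum over layers, while $\|\cdot\|_{\rm nuc}$ and the trace inner product are sums over layers.

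**Natural units.** The widths $n_0,\dots,n_L$ are arbitrary, and $n$ is the largest. Divide the features of layer $\ell$ by $\sqrt{n_\ell}$ and divide $W_\ell$ by $\sqrt{n_\ell/n_{\ell-1}}$. In these units, used from now on, the network is
$$a_0=x,\qquad h_\ell=W_\ell a_{\ell-1},\qquad a_\ell=\phi_\ell(h_\ell),\qquad \phi_\ell(z)=\phi(\sqrt{n_\ell}\,z)/\sqrt{n_\ell}.$$
The loss is $\mathcal L(\theta)=\mathbb E_{x,y}\,g(h_L,y)$, for any empirical or population distribution. The weight bound in Condition 1 says that $\theta$ lies in $\mathcal B=\{\|\theta\|_*\le R\}$.

**Assumption 1.** The activation is $\phi=\phi_+-\phi_-$, where $\phi_\pm$ are convex and $\Lambda$-Lipschitz, and $|\phi(0)|\le\Lambda$. Backpropagation uses $\phi'=\phi_+'-\phi_-'$ for any fixed choice of subgradients.

**Assumption 2.** Inputs satisfy $\|x\|_2\le\Lambda$, and $\mathcal L$ is finite on $\mathcal B$. The function $g(\cdot,y)$ is convex. It has a measurable subgradient $g'$ with $\|g'\|_2\le\Lambda$ at all outputs reachable from $\mathcal B$.

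Assumption 1 covers ReLU, leaky ReLU, GELU, SiLU and tanh. Assumption 2 covers the square loss with bounded targets, the hinge loss, and cross-entropy with a fixed number of classes. **Throughout, $C$ and $O(\cdot)$ denote constants that depend only on $L$, $R$ and $\Lambda$.**

**Gradients.** Backpropagation computes
$$\delta_L=g'(h_L,y),\qquad b_\ell=W_{\ell+1}^\top\delta_{\ell+1},\qquad\delta_\ell=\phi_\ell'(h_\ell)\odot b_\ell,\qquad G(\theta)=\big(\mathbb E_{x,y}\,\delta_\ell a_{\ell-1}^\top\big)_{\ell\le L}.$$
Let $G_t=G(\theta_t)$, and let $\hat G_t$ be its estimate from $B$ fresh independent examples. Exact gradients correspond to $B=\infty$. A bare $\mathbb E$ averages over the randomness of the algorithm.

**Muon.** Fix $\eta,\gamma\in(0,\frac12]$ and put $\beta=1-\gamma$. From $\theta_0\in\mathcal B$ and $M_{-1}=0$, iterate
$$M_t=\beta M_{t-1}+\gamma\hat G_t,\qquad U_t=-R\operatorname{polar}(M_t),\qquad\theta_{t+1}=(1-\eta)\theta_t+\eta U_t.\tag{1}$$
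Here $\operatorname{polar}$ replaces the nonzero singular values of each layer by $1$, so $U_t$ minimizes $\langle M_t,\cdot\rangle$ over $\mathcal B$. This is Muon with learning rate $\eta R$ and decoupled weight decay $1/R$. Write $D_t=\theta_t-U_t$. Then $\theta_t\in\mathcal B$, $\theta_{t+1}=\theta_t-\eta D_t$ and $\|D_t\|_*\le2R$, which is Condition 1.

**Lemma 1 (Basic bounds).** On $\mathcal B$, for every example, the vectors $a_\ell,h_\ell,\delta_\ell,b_\ell$ have norm at most $C$. The maps $a_\ell$, $h_\ell$ and $\mathcal L$ are $C$-Lipschitz in $\|\cdot\|_*$. The tuples $G_t,\hat G_t,M_t$ have nuclear norm at most $C$, and $\|M_t-M_{t-1}\|_{\rm nuc}\le C\gamma$. For deterministic scalars $c_t$,
$$\mathbb E\Big\|\sum_t c_t(\hat G_t-G_t)\Big\|_{\rm nuc}\le C\sqrt{n/B}\,\Big(\sum_tc_t^2\Big)^{1/2}.\tag{2}$$

*Proof.* The entrywise map $\phi_\ell$ is $2\Lambda$-Lipschitz and sends $0$ to a vector of norm at most $\Lambda$. Induction forward and then backward through the layers gives the norm and Lipschitz bounds. The nuclear norm bounds follow from $\|\delta a^\top\|_{\rm nuc}=\|\delta\|_2\|a\|_2$. The terms in (2) are martingale differences with $\mathbb E\|\hat G_t-G_t\|_F^2\le C/B$, and $\|\cdot\|_{\rm nuc}\le\sqrt n\|\cdot\|_F$ in each layer. ∎

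The backward vectors $\delta_\ell$ are bounded but need not be continuous in $\theta$. This is the difficulty we must overcome.

**Slope.** For $r>0$, define
$$\operatorname{slope}_r(\theta)=\sup_{U\in\mathcal B}\ \inf\big\{\langle G(\theta'),\theta-U\rangle:\ \theta'\in\mathcal B,\ \|\theta'-\theta\|_*\le r\big\}\ \in[0,C].$$
This is the stationarity measure of Goldstein (1977), adapted to the spectral norm and the constraint $\mathcal B$. It controls the familiar measures when those make sense.

**Proposition 1 (Reading the slope).**

(a) If $L=1$, then $\mathcal L(\theta)-\min_{\mathcal B}\mathcal L\le\operatorname{slope}_r(\theta)+Cr$.

(b) Suppose $\phi'$ and $g'$ are $\Lambda$-Lipschitz. Let $\kappa=\max_\ell\mathbb E_{x,y}\,n_\ell\|b_\ell\|_4^4$, evaluated at $\theta$. Then
$$\langle G(\theta),\theta\rangle+R\|G(\theta)\|_{\rm nuc}\le\operatorname{slope}_r(\theta)+C\big(r+\kappa^{1/4}\sqrt r\big).$$

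The left side of (b) is the Frank–Wolfe gap. It is at least $(R-\|\theta\|_*)\|G(\theta)\|_{\rm nuc}$. The number $\kappa$ is $O(1)$ when the entries of each $b_\ell$ have comparable size.

*Proof.* For (a), convexity gives $\langle G(\theta'),\theta-U\rangle\ge\mathcal L(\theta)-\mathcal L(U)-Cr$. For (b), let $\Delta$ denote the change from $\theta$ to $\theta'$. Entrywise, $|\Delta\phi_\ell'|\le C\min(1,\sqrt{n_\ell}|\Delta h_\ell|)$, so $\|\Delta\phi_\ell'\|_4^4\le Cn_\ell r^2$. Hölder's inequality gives $\|\Delta\phi_\ell'\odot b_\ell\|_2\le C\sqrt r\,(n_\ell\|b_\ell\|_4^4)^{1/4}$. Backward induction and Jensen's inequality then give $\|\Delta G\|_{\rm nuc}\le C(r+\kappa^{1/4}\sqrt r)$. ∎

## 3 The spectral condition and momentum induce descent

For the rest of the paper, put
$$\mu=\max(\eta,\gamma),\qquad r=4R\,\frac\eta\gamma\log\frac1\gamma.$$
The radius $r$ bounds how far the weights travel within the memory of the momentum.

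> **Theorem 1 (Spectral descent lemma).** Under Assumptions 1 and 2, for all widths, every $\theta_0\in\mathcal B$ and every $T\ge1$, Muon satisfies
> $$\frac1T\sum_{t<T}\mathbb E\operatorname{slope}_r(\theta_t)\le\frac{\mathcal L(\theta_0)-\mathbb E\mathcal L(\theta_T)}{\eta T}+C\left(\frac{1+\sqrt{n/B}}{\log(1/\mu)}+\frac1{\gamma T}\right).$$

For $\varepsilon\le1$, take $\gamma=e^{-1/\varepsilon}$, $\eta=\gamma^2$, $T\ge\gamma^{-3}$ and $B\ge n$. The error term, the radius and the average slope are then all $O(\varepsilon)$. After rescaling $\varepsilon$, this is Desideratum 1.

**Plan of attack.** Let $K=\lfloor1/\mu\rfloor$. If $T<K$, then $\gamma T<1$ and the theorem follows from Lemma 1. So assume $T\ge K$. We will look at windows of every length $k\le K$, with weights
$$\omega_k=\frac1{k(k+1)},\qquad c_j=\sum_{k=j}^K\omega_k\le\frac1j,\qquad H=\sum_{k=1}^Kk\,\omega_k\ge\log\frac{K+2}2\ge\frac12\log\frac1\mu.$$
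Each dyadic range of lengths contributes about equally to $H$. Set $G_t=0$ outside $0\le t\le T$, and define
$$\mathrm{Past}=\sum_{s=0}^{T-1}\sum_{j=1}^Kc_j\langle G_{s+1-j},D_s\rangle,\qquad\mathrm{Future}=\sum_{s=0}^{T-1}\sum_{j=1}^Kc_j\langle G_{s+j},D_s\rangle.$$
The descent promised by the momentum is
$$\Gamma_t=\max_{U\in\mathcal B}\langle M_t,\theta_t-U\rangle=\langle M_t,\theta_t\rangle+R\|M_t\|_{\rm nuc}\ \ge0.$$
We will bound $H\sum_t\Gamma_t$ by Past, Past by Future, and Future by $H(\mathcal L(\theta_0)-\mathcal L(\theta_T))/\eta$. With exact gradients, each comparison loses only $CT$. Dividing by $H$ produces the logarithm.

### 3.1 Warmup: one linear layer with exact gradients

The first two comparisons hold at any depth, so we prove them in general. Let $\widehat{\mathrm{Past}}$ be Past with $\hat G$ in place of $G$.

**Proposition 2 (Steps align with the past).** $\ \widehat{\mathrm{Past}}\ge H\sum_{t<T}\Gamma_t-CT$.

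*Proof.* For Muon, $\langle M_t,D_t\rangle=\Gamma_t$. We use only that $U_t\in\mathcal B$ and
$$\langle M_t,D_t\rangle\ge\Gamma_t-C\gamma.\tag{3}$$
Set $\hat G_t$, $M_t$ and $\Gamma_t$ to zero for $t<0$. Since $\hat G_t=M_t+\frac\beta\gamma(M_t-M_{t-1})$,
$$\sum_{j=1}^k\hat G_{s+1-j}=\sum_{j=1}^kM_{s+1-j}+\frac\beta\gamma(M_s-M_{s-k}).$$
The momentum moves by at most $C\gamma$ per step. Hence $\langle M_u,D_i\rangle\ge\Gamma_i-C\gamma k$ whenever $i\ge0$ and $|u-i|\le k$. For $s\ge k$, it follows that
$$\langle M_{s-k},D_s\rangle=\langle M_{s-k},\theta_{s-k}-U_s\rangle-\eta\sum_{i=s-k}^{s-1}\langle M_{s-k},D_i\rangle\le\Gamma_{s-k}+C\eta\gamma k^2.$$
For $s<k$ the resulting inequality is trivial. Therefore
$$\sum_{j=1}^k\langle\hat G_{s+1-j},D_s\rangle\ge k\Gamma_s+\frac\beta\gamma(\Gamma_s-\Gamma_{s-k})-C-C(\gamma+\eta)k^2.$$
Sum over $0\le s<T$. The differences $\Gamma_s-\Gamma_{s-k}$ telescope to a nonnegative number. Now multiply by $\omega_k$ and sum over $k\le K$, using $\sum\omega_k\le1$, $\sum\omega_kk^2\le K$ and $(\gamma+\eta)K\le2$. ∎

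**Proposition 3 (Past and future nearly agree).** For any trajectory obeying Condition 1, $\ |\mathrm{Future}-\mathrm{Past}|\le CT$.

*Proof.* Put $q(j)=c_j$ and $q(1-j)=-c_j$ for $1\le j\le K$, and let $q$ vanish elsewhere. Then
$$\mathrm{Future}-\mathrm{Past}=\sum_{s,t}q(t-s)\langle G_t,D_s\rangle.$$

We first bound the Fourier transform of $q$. At frequency $\pm\xi$ with $\xi\in(0,\pi]$, its modulus is $2|\sum_jc_j\sin((j-\frac12)\xi)|$. The terms with $j\le1/\xi$ contribute at most $1$ to this sum. The remaining $c_j$ are decreasing and less than $\xi$, and sums of consecutive sines are at most $1/\sin(\xi/2)\le\pi/\xi$ in modulus. By Abel summation these terms contribute at most $\pi$. Plancherel's theorem now gives a form of Hilbert's inequality: for vectors in any Euclidean space,
$$\Big|\sum_{s,t}q(t-s)\langle p_t,v_s\rangle\Big|\le9\Big(\sum_t\|p_t\|_2^2\Big)^{1/2}\Big(\sum_s\|v_s\|_2^2\Big)^{1/2}.\tag{4}$$

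We cannot usefully apply (4) to the weights, because $\|D_s\|_F$ may be of order $\sqrt n$. We apply it to the features. With superscripts denoting time, Lemma 1 gives
$$\langle G_t,D_s\rangle=\sum_\ell\mathbb E_{x,y}\big\langle\delta_\ell^t,(D_s)_\ell\,a_{\ell-1}^t\big\rangle=\sum_\ell\mathbb E_{x,y}\big\langle\delta_\ell^t,(D_s)_\ell\,a_{\ell-1}^s\big\rangle+O(\eta|t-s|).$$
For each layer and example, use (4) with $p_t=\delta_\ell^t$ and $v_s=(D_s)_\ell a_{\ell-1}^s$. Both have norm at most $C$, so the main terms total at most $CT$. Since $|jq(j)|\le1$, the remainders total at most $C\eta KT\le CT$. ∎

For the third comparison, define the Taylor error between times $s<t$ and its weighted total:
$$e(s,t)=\big[\mathcal L(\theta_t)-\mathcal L(\theta_s)-\langle G_t,\theta_t-\theta_s\rangle\big]_+,\qquad\mathcal E=\sum_{k=1}^K\omega_k\sum_{s=0}^{T-k}e(s,s+k).$$
By definition,
$$\eta\sum_{j=1}^k\langle G_t,D_{t-j}\rangle\le\mathcal L(\theta_{t-k})-\mathcal L(\theta_t)+e(t-k,t).$$
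Sum over $k\le t\le T$. The loss differences total $k(\mathcal L(\theta_0)-\mathcal L(\theta_T))+O(\eta k^2)$. The left side totals $\eta\sum_{s<T}\sum_{j\le k}\langle G_{s+j},D_s\rangle+O(\eta k^2)$. Weighting by $\omega_k$ and using $K\le T$ gives
$$\eta\,\mathrm{Future}\le H\big(\mathcal L(\theta_0)-\mathcal L(\theta_T)\big)+\mathcal E+C\eta T.\tag{5}$$
For one linear layer, $\mathcal L$ is convex and $\mathcal E=0$. The three comparisons are then complete.

#### 3.1.1 Key intuitions

**The spectral norm is Euclidean on features.** The gradient meets an update only through the feature update $\Delta W_\ell a_{\ell-1}$. Condition 1 bounds this vector in $\ell^2$, where Hilbert's inequality has no dependence on dimension.

**Only an average over time scales is needed.** A single step of Muon may raise the loss. The kernel $c_j$ has total mass $H$, but its antisymmetric extension $q$ has bounded operator norm. The rate in Theorem 1 is the ratio of the two.

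### 3.2 Extensions: nonlinearities, minibatches and other updates

#### 3.2.1 Nonlinearities

For a deep network, Lipschitz continuity alone gives $\mathcal E\le C\eta TH$, which is too large by exactly the factor $H$. To remove it, observe that a neuron contributes a Taylor error only when it crosses a bend of the activation, and that a neuron far from the bend needs a long time to reach it.

For a convex function $\psi$ with a chosen subgradient $\psi'$, let $\operatorname{Br}_\psi(u,v)=\psi(u)-\psi(v)-\psi'(v)(u-v)\ge0$.

**Lemma 2 (One neuron).** Let $\psi:\mathbb R\to\mathbb R$ be convex and $1$-Lipschitz. For all real $z_0,\dots,z_T$ and $b_1,\dots,b_T$,
$$\sum_{0\le s<t\le T}\omega_{t-s}\operatorname{Br}_\psi(z_s,z_t)\,|b_t|\le16\Big(\sum_t(z_t-z_{t-1})^2\Big)^{1/2}\Big(\sum_tb_t^2\Big)^{1/2}.$$

*Proof.* For a sequence $p$, extended by zeros, let $p_s^\star=\sup_{k\ge1}\frac1k\sum_{j=1}^k|p_{s+j}|$. The maximal theorem of Hardy and Littlewood (1930) states that $\sum_s(p_s^\star)^2\le4\sum_tp_t^2$. Put $d_t=z_t-z_{t-1}$.

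The second derivative of $\psi$ is a positive measure $\nu$ of mass at most $2$. If $I_{s,t}$ is the closed interval with endpoints $z_s$ and $z_t$, then
$$\operatorname{Br}_\psi(z_s,z_t)\le\int_{I_{s,t}}|z_s-u|\,d\nu(u).$$
Fix $s$ and $u$, and let $m$ be the least $k\ge1$ with $u\in I_{s,s+k}$. If there is none, the pair contributes nothing. Otherwise $|z_s-u|\le m\,d_s^\star$, and
$$\sum_{k\ge m}\omega_k|b_{s+k}|\le\sum_{k\ge1}\omega_{\max(k,m)}|b_{s+k}|\le\frac2m\,b_s^\star.$$
The last step holds because the weights $\omega_{\max(k,m)}$ are nonincreasing in $k$ and sum to at most $2/m$. The factors of $m$ cancel. After integrating over $u$, the left side of the lemma is at most $4\sum_sd_s^\star b_s^\star$. Apply Cauchy–Schwarz and the maximal theorem. ∎

The lemma involves only the total mass of $\psi''$. The rescaling $\phi\mapsto\phi_\ell$ multiplies curvature by $\sqrt{n_\ell}$ but preserves this mass.

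**Proposition 4 (The first-order expansion holds on average).** For any trajectory obeying Condition 1, $\ \mathcal E\le C\eta T$.

*Proof.* Fix an example and times $s<t$. Let $\Delta$ denote the value at $s$ minus the value at $t$. Then
$$\Delta h_\ell=W_\ell^t\Delta a_{\ell-1}+\Delta W_\ell a_{\ell-1}^t+\Delta W_\ell\Delta a_{\ell-1},\qquad\Delta a_\ell=\phi_\ell'(h_\ell^t)\odot\Delta h_\ell+\rho_\ell^{s,t}.$$
Each entry of $\rho_\ell^{s,t}$ is a difference of two terms $\operatorname{Br}(h_{\ell,i}^s,h_{\ell,i}^t)$, one for each convex part of $\phi_\ell$. Pair the first identity with $\delta_\ell^t$ and the second with $b_\ell^t$, and descend through the layers. Since $\Delta a_0=0$,
$$\langle\delta_L^t,\Delta h_L\rangle=\sum_{\ell\le L}\langle\delta_\ell^t,\Delta W_\ell a_{\ell-1}^t\rangle+\sum_{\ell<L}\langle b_\ell^t,\rho_\ell^{s,t}\rangle+O\big(\eta^2(t-s)^2\big).\tag{6}$$
Convexity of $g$ gives $\Delta g\ge\langle\delta_L^t,\Delta h_L\rangle$. Averaging over examples,
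$$e(s,t)\le\sum_{\ell<L}\mathbb E_{x,y}\big|\langle b_\ell^t,\rho_\ell^{s,t}\rangle\big|+C\eta^2(t-s)^2.$$
The quadratic terms contribute at most $C\eta^2KT\le C\eta T$ to $\mathcal E$. For the others, apply Lemma 2 to each neuron and then Cauchy–Schwarz over neurons. For every layer and example, Lemma 1 gives
$$\sum_{s<t}\omega_{t-s}\big|\langle b_\ell^t,\rho_\ell^{s,t}\rangle\big|\le C\Big(\sum_t\|h_\ell^t-h_\ell^{t-1}\|_2^2\Big)^{1/2}\Big(\sum_t\|b_\ell^t\|_2^2\Big)^{1/2}\le C\eta T.\qquad∎$$

#### 3.2.2 Minibatches and the proof of Theorem 1

It remains to relate $\Gamma_t$ to the slope. We allow a little extra freedom for use in Section 4.

**Lemma 3 (Momentum certifies the slope).** Suppose Condition 1 holds, $G_0=G(\theta_0)$, and each later $G_t$ and its estimate $\hat G_t$ are evaluated at a point of the segment $[\theta_{t-1},\theta_t]$. Then
$$\frac1T\sum_{t<T}\mathbb E\operatorname{slope}_r(\theta_t)\le\frac1T\sum_{t<T}\mathbb E\Gamma_t+C\Big(\gamma+\sqrt{n\gamma/B}+\frac1{\gamma T}\Big).$$

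*Proof.* By (2), $M_t$ differs from $\sum_{j=0}^t\gamma\beta^jG_{t-j}$ by at most $C\sqrt{n\gamma/B}$ in expected nuclear norm. The gradient $G_{t-j}$ is evaluated within $2R\eta(j+1)$ of $\theta_t$. This distance is at most $r$ when $j+1\le\frac2\gamma\log\frac1\gamma$, and those indices carry weight at least $1-\gamma-\beta^{t+1}$. Pair with $\theta_t-U$ and take the supremum over $U\in\mathcal B$ to get
$$\mathbb E\operatorname{slope}_r(\theta_t)\le\mathbb E\Gamma_t+C\big(\gamma+\beta^{t+1}+\sqrt{n\gamma/B}\big).$$
Average over $t$. ∎

*Proof of Theorem 1.* Propositions 2–4 and inequality (5) hold for every realization of the minibatches. Since $\sum c_j^2\le2$, inequality (2) gives $\mathbb E|\widehat{\mathrm{Past}}-\mathrm{Past}|\le CT\sqrt{n/B}$. Chaining these bounds,
$$H\sum_{t<T}\mathbb E\Gamma_t\le\frac H\eta\big(\mathcal L(\theta_0)-\mathbb E\mathcal L(\theta_T)\big)+CT\big(1+\sqrt{n/B}\big).$$
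Divide by $HT$ and apply Lemma 3, using $\sqrt\gamma\le C/\log(1/\mu)$. ∎

#### 3.2.3 Nesterov momentum and inexact orthogonalization

The choice of $U_t\in\mathcal B$ entered only through (3). Theorem 1 therefore covers any approximate polar factor accurate enough for (3). It also covers Nesterov momentum, which orthogonalizes $\beta M_t+\gamma\hat G_t$, a tuple within $C\gamma$ of $M_t$ in nuclear norm.

## 4 Efficient descent with a second moment

The rate in Theorem 1 is slow. Two changes to Muon make it polynomial while preserving Condition 1.

> **Algorithm 1 (Damped Muon).** For $t\ge1$, evaluate $\hat G_t$ at a uniformly random point of $[\theta_{t-1},\theta_t]$. Update $M_t$ and $\theta_t$ as in (1), but with $V_{-1}=0$ and, in each layer,
> $$V_t=\beta^2V_{t-1}+\gamma^2\hat G_t^\top\hat G_t,\qquad U_t=-R\,M_t\big(M_t^\top M_t+V_t\big)^{-1/2}.$$

Inverses here are pseudoinverses. Setting $V_t=0$ recovers the polar factor.

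The ingredients of this algorithm are known. The random evaluation point is due to Cutkosky et al. (2023). The second moment is a one-sided Shampoo preconditioner (Gupta et al., 2018; Xie et al., 2025). Their combination is, up to details, the Leon method of Jiang et al. (2026). Guarantees for such methods involve $\operatorname{tr}V_t^{1/2}$, which for a general objective is not small uniformly in dimension. We show that it is for a network obeying Condition 1.

> **Theorem 2 (Polynomial rate at every width).** Under Assumptions 1 and 2, for all widths, every $\theta_0\in\mathcal B$ and every $T\ge1$, Algorithm 1 satisfies
> $$\frac1T\sum_{t<T}\mathbb E\operatorname{slope}_r(\theta_t)\le\frac{\mathcal L(\theta_0)-\mathbb E\mathcal L(\theta_T)}{\eta T}+C\left(\sqrt\gamma\,\big(1+\sqrt{n/B}\big)+\frac\eta\gamma+\frac1{\gamma T}\right).$$

With $\gamma=\varepsilon^2$, $\eta=\varepsilon^3$, $T=\lceil\varepsilon^{-4}\rceil$ and $B=n$, the average slope is $O(\varepsilon)$ at radius $O(\varepsilon\log\frac1\varepsilon)$. The run uses $O(n\varepsilon^{-4})$ examples, although the network may have order $n^2$ parameters. The proof is in Appendix A.

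## 5 Comparisons to other guarantees

### 5.1 Contrast to black-box optimization

Minimizing a convex, $\ell^\infty$-Lipschitz function over $[-1,1]^n$ to a small fixed accuracy requires $\Omega(n)$ subgradient queries (Nemirovsky and Yudin, 1983). Applying such a function to the diagonal of a matrix transfers this bound to the spectral ball. Theorems 1 and 2 therefore cannot follow from Lipschitz continuity, even with convexity. They depend on the way weights act on features.

### 5.2 Contrast to gradient descent

Gradient descent does not meet Desideratum 1, even when it is scaled to satisfy Condition 1. Take $L=R=1$. Let the input be $e_0$ with probability $\frac12$ and each of $e_1,\dots,e_m$ with probability $\frac1{2m}$. Let the loss on input $e_i$ be the $i$th output coordinate. Then $\mathcal L(W)=\langle G,W\rangle$ with $G=\operatorname{diag}(\frac12,\frac1{2m},\dots,\frac1{2m})$, and the slope is $1+\mathcal L(W)$.

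From $W=0$, gradient descent with any step sizes, momentum and weight decay stays on the line through $G$. Inside $\mathcal B$, the slope on that line is at least $1-2\|G\|_F^2=\frac12-\frac1{2m}$.

### 5.3 Contrast to width-independent batch sizes

The number of examples must grow linearly with width. Take $L=R=1$, inputs uniform on $e_1,\dots,e_n$, and loss $-y_ih_i$ on input $e_i$, where the $y_i$ are independent random signs. Again the slope is $1+\mathcal L(W)$. Unseen labels contribute zero in expectation. So any algorithm that stays in $\mathcal B$ and has seen $N$ examples has expected slope at least $1-N/n$.

## 6 Demonstration: the logarithm is sharp

> **Theorem 3 (Lower bound for Muon).** Let $\eta,\gamma\in(0,\frac12]$. There are a single linear layer of width at most $4\log_2(1/\mu)+1$, a finite dataset and a convex loss satisfying Assumption 2 with $R=1$ and $\Lambda=130$, and a point $\theta_0\in\mathcal B$, with the following property. Muon with exact gradients and zero initial momentum satisfies, for every $t\ge0$,
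> $$\mathcal L(\theta_t)-\min_{\mathcal B}\mathcal L\ge\frac1{192\log_2(1/\mu)}.$$
> The loss is differentiable at every iterate.

In the construction, the weight matrix contains one rotation for each dyadic period up to about $1/\mu$. Together the rotations sustain a cycle that momentum fails to damp. The gradient also has a constant component that would lead to lower loss. This component is a reflection, and the polar factor discards it whenever a larger rotation is present. Appendix B gives the details.

For $\eta\le\gamma^2$, Theorem 1 and Proposition 1(a) bound the long-run average suboptimality on such problems by $C/\log(1/\gamma)$. The worst case is therefore $\Theta(1/\log\frac1{1-\beta})$.

To guarantee accuracy $\varepsilon$ on all these problems with constant hyperparameters, Muon needs $\eta\le2^{-1/(192\varepsilon)}$. It then takes at least $(1-\varepsilon)/\eta$ steps on the scalar loss $\mathcal L(w)=w$ from $w=0$. Its worst-case step count is thus $\exp(\Theta(1/\varepsilon))$, whereas that of Algorithm 1 is polynomial.

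## 7 Related work

**Spectral optimization.** Steepest descent in the spectral norm goes back to Carlson et al. (2015). Large et al. (2024) extend the spectral condition to a norm on whole architectures. Xu et al. (2026) show how smoothness depends on width, and recover width-independent smoothness by changing the norm. We keep the norm and dispense with smoothness. Davis and Drusvyatskiy (2025) use the action of updates on activations to compare single spectral and Euclidean steps in twice differentiable models.

**Convergence of Muon.** Besides the smooth analyses cited in the introduction, Chen et al. (2025) identify Muon with weight decay as a method for a spectrally constrained problem. Our $\Gamma_t$ plays the role of the momentum term in their Lyapunov analysis. Roy and Chakraborty (2026) prove training-loss guarantees for very wide networks that stay near initialization. Yang, He and Li (2026) study spectral descent on structured nonsmooth problems. Karimireddy et al. (2019) show that sign descent can fail on convex Lipschitz functions, and Parshakova et al. (2026) show this for Muon at fixed momentum. Theorems 1 and 3 determine how large that failure can be on networks.

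**Nonsmooth optimization.** Chain rules along curves yield asymptotic convergence at fixed dimension (Davis et al., 2020; Bolte and Pauwels, 2021), including for sign-based momentum methods (Xiao et al., 2023). Proposition 4 is a one-sided quantitative chain rule that is uniform in width. Zhang et al. (2020) and Cutkosky et al. (2023) give dimension-free randomized rates in the Euclidean norm. Converting these to the nuclear norm costs a factor $\sqrt n$. M. Jordan et al. (2023) rule out dimension-free deterministic rates for general Lipschitz functions, and Kong and Lewis (2024) recover Euclidean ones under a bound on nonconvexity along lines. The use of root-of-unity cycles in Theorem 3 follows Goujaud et al. (2023), who applied them to the heavy-ball method.

## 8 Conclusion

The spectral condition was introduced to control feature updates. We have shown that the same control, combined with momentum and orthogonalization, guarantees descent at every width. We have also determined the worst-case error of Muon and shown that a damped variant improves it exponentially.

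These are guarantees of descent and stationarity. They do not give global minima of deep networks, and they do not show that the best learning rate converges as width grows. Theorem 1 also does not cover a fixed number of Newton–Schulz iterations, which need not achieve (3) uniformly in width.

## References

Bolte, J. and Pauwels, E. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Mathematical Programming*, 2021.

Carlson, D., Collins, E., Hsieh, Y.-P., Carin, L. and Cevher, V. Preconditioned spectral descent for deep learning. *NeurIPS*, 2015.

Chen, L., Li, J. and Liu, Q. Muon optimizes under spectral norm constraints. Preprint, 2025.

Cutkosky, A., Mehta, H. and Orabona, F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

Davis, D. and Drusvyatskiy, D. When do spectral gradient updates help in deep learning? arXiv:2512.04299, 2025.

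Davis, D., Drusvyatskiy, D., Kakade, S. and Lee, J. D. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 2020.

Goldstein, A. A. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 1977.

Goujaud, B., Taylor, A. and Dieuleveut, A. Provable non-accelerations of the heavy-ball method. Preprint, 2023.

Gupta, V., Koren, T. and Singer, Y. Shampoo: Preconditioned stochastic tensor optimization. *ICML*, 2018.

Hardy, G. H. and Littlewood, J. E. A maximal theorem with function-theoretic applications. *Acta Mathematica*, 1930.

Jiang, R., Mhammedi, Z., Mohri, M. and Mokhtari, A. Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. Preprint, 2026.

Jordan, K. et al. Muon: An optimizer for hidden layers in neural networks. kellerjordan.github.io/posts/muon, 2024.

Jordan, M. I., Kornowski, G., Lin, T., Shamir, O. and Zampetakis, M. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.

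Karimireddy, S. P., Rebjock, Q., Stich, S. and Jaggi, M. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

Kong, S. and Lewis, A. S. The cost of nonconvexity in deterministic nonsmooth optimization. *Mathematics of Operations Research*, 2024.

Kovalev, D. Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. Preprint, 2025.

Large, T., Liu, Y., Huh, M., Bahng, H., Isola, P. and Bernstein, J. Scalable optimization in the modular norm. *NeurIPS*, 2024.

Nemirovsky, A. S. and Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Parshakova, T. et al. Muon does not converge on convex Lipschitz functions. Preprint, 2026.

Pethick, T. et al. Training deep learning models with norm-constrained LMOs. *ICML*, 2025.

Roy, A. and Chakraborty, S. Training-loss guarantees for Muon with finite-step Newton–Schulz orthogonalization. arXiv:2610.03306, 2026.

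Shen, W. et al. On the convergence analysis of Muon. Preprint, 2025.

Xiao, N., Hu, X. and Toh, K.-C. Convergence guarantees for stochastic subgradient methods in nonsmooth nonconvex optimization. Preprint, 2023.

Xie, S., Wang, T., Reddi, S., Kumar, S. and Li, Z. Structured preconditioners in adaptive optimization: A unified analysis. *ICML*, 2025.

Xu, R., Li, J. and Lu, Y. On the width scaling of neural optimizers under matrix operator norms I: Row/column normalization and hyperparameter transfer. arXiv:2603.09952, 2026.

Yang, G., Simon, J. B. and Bernstein, J. A spectral condition for feature learning. arXiv:2310.17813, 2023.

Yang, Y., He, Y. and Li, S. Convergence of spectral descent for non-smooth optimization. arXiv:2605.26977, 2026.

Zhang, J., Lin, H., Jegelka, S., Sra, S. and Jadbabaie, A. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

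## A Proof of Theorem 2

We first prove a one-step inequality with no additive dimension term.

**Lemma 4.** Let $M,Z$ be matrices of the same shape and let $V\succeq0$. Put $\Phi(M,V)=\operatorname{tr}(M^\top M+V)^{1/2}$ and $N=M(M^\top M+V)^{-1/2}$. Then $\|N\|_*\le1$, and
$$\Phi(M+Z,V+Z^\top Z)\le\Phi(M,V)+\langle Z,N\rangle+4\big[\operatorname{tr}(V+Z^\top Z)^{1/2}-\operatorname{tr}V^{1/2}\big].$$

*Proof.* The norm bound follows from $N^\top N\preceq I$. We may assume $V\succ0$, by adding a multiple of $I$ and letting it tend to zero. Let
$$S=(V+Z^\top Z)^{1/2},\qquad\Delta=S-V^{1/2},\qquad Q=(M^\top M+V)^{1/2},\qquad Y=Q+\Delta.$$
Operator monotonicity of the square root gives $\Delta\succeq0$ and shows that $Y$ dominates each of $Q$, $S$ and $\Delta$. We use the inequality $2\operatorname{tr}X^{1/2}\le\operatorname{tr}A+\operatorname{tr}(XA^{-1})$, valid for $X\succeq0$ and $A\succ0$. With $X=V$ and $A=S$, it gives
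$$\operatorname{tr}(ZY^{-1}Z^\top)\le\operatorname{tr}(ZS^{-1}Z^\top)=\operatorname{tr}S-\operatorname{tr}(VS^{-1})\le2\operatorname{tr}\Delta.$$
With $X=Q^2+M^\top Z+Z^\top M+2Z^\top Z$ and $A=Y$, and since $\operatorname{tr}(Q^2Y^{-1})\le\operatorname{tr}Q$, it gives
$$\Phi(M+Z,V+Z^\top Z)\le\operatorname{tr}Q+\langle Z,MY^{-1}\rangle+\tfrac52\operatorname{tr}\Delta.$$
Finally, $MY^{-1}=N-N\Delta Y^{-1}$ and $\Delta Y^{-1}\Delta\preceq\Delta$. Thus
$$|\langle Z,N\Delta Y^{-1}\rangle|\le\|ZY^{-1/2}\|_F\,\|\Delta Y^{-1/2}\|_F\le\sqrt2\operatorname{tr}\Delta,$$
and $\frac52+\sqrt2<4$. ∎

**Summing over time.** Let $\Phi_t$ and $S_t$ be the sums over layers of $\Phi(M_t,V_t)$ and $\operatorname{tr}V_t^{1/2}$. In each layer, $\operatorname{tr}V_t^{1/2}$ is the nuclear norm of the vertical stack of the matrices $\gamma\beta^{t-s}\hat G_s$, $0\le s\le t$. Hence $S_t\le C$. Also $\Phi_0\le C$ and $\Phi_t\ge\|M_t\|_{\rm nuc}$.

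Apply Lemma 4 with $M=\beta M_{t-1}$, $V=\beta^2V_{t-1}$ and $Z=\gamma\hat G_t$:
$$\Phi_t-\beta\Phi_{t-1}\le-\frac\gamma R\langle\hat G_t,U_{t-1}\rangle+4(S_t-\beta S_{t-1}).$$
Summing over $1\le t\le T$ gives
$$R\sum_{t<T}\|M_t\|_{\rm nuc}\le-\sum_{t=1}^T\langle\hat G_t,U_{t-1}\rangle+C\sum_{t<T}S_t+\frac C\gamma.$$
Since $\hat G_t=M_{t-1}+(M_t-M_{t-1})/\gamma$, summation by parts gives
$$\sum_{t<T}\langle M_t,\theta_t\rangle\le\sum_{t=1}^T\langle\hat G_t,\theta_{t-1}\rangle+\frac{C(1+\eta T)}\gamma.$$
Adding the two,
$$\sum_{t<T}\Gamma_t\le\sum_{t=1}^T\langle\hat G_t,D_{t-1}\rangle+C\sum_{t<T}S_t+\frac{C(1+\eta T)}\gamma.\tag{7}$$

**The first sum is the decrease in loss.** Let $\psi$ be convex, and suppose $z(u)$ and $\psi(z(u))$ are both differentiable at $u_0$. For any subgradient $p$ at $z(u_0)$, the function $\psi(z(u))-\langle p,z(u)\rangle$ is minimal at $u_0$. So the chain rule holds there with $p$.

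Along a segment in $\mathcal B$, all features are Lipschitz. Applying the observation to $\phi_\pm$ and $g$ shows that backpropagation gives the derivative of each example's loss at almost every point of the segment. Fubini's theorem then gives
$$\eta\,\mathbb E\langle\hat G_t,D_{t-1}\rangle=\mathbb E\big[\mathcal L(\theta_{t-1})-\mathcal L(\theta_t)\big].$$

**The second sum does not depend on width.** Fix $t$ and a layer. Let $\delta^s$ and $a^s$ be that layer's backward vector and input at the $s$th evaluation point. Decompose
$$\hat G_s=\mathbb E_{x,y}\big[\delta^s(a^t)^\top\big]+\mathbb E_{x,y}\big[\delta^s(a^s-a^t)^\top\big]+(\hat G_s-G_s),$$
and bound the three resulting stacks.

1. The first stack is $\mathbb E_{x,y}[d\,(a^t)^\top]$, where $d$ concatenates the vectors $\gamma\beta^{t-s}\delta^s$. It is an average of rank-one matrices with $\|d\|_2^2\le C\gamma$. Its nuclear norm is at most $C\sqrt\gamma$.
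2. The second has nuclear norm at most $C\sum_{j\ge0}\gamma\beta^j\eta(j+1)=C\eta/\gamma$, by Lemma 1.
3. The third has at most $n$ columns and expected squared Frobenius norm at most $C\gamma/B$. Its expected nuclear norm is at most $C\sqrt{n\gamma/B}$.

Thus $\mathbb ES_t\le C(\sqrt\gamma+\eta/\gamma+\sqrt{n\gamma/B})$. Substitute into (7) and apply Lemma 3. ∎

## B Proof of Theorem 3

Put $\alpha=1-\eta$, $J=\max\{1,\lfloor\log_2\frac1{12\mu}\rfloor\}$ and $P=2^J$. Then $J\le\log_2(1/\mu)$ and $\frac1{24}\le\mu P\le1$. If $J\ge2$, then $\mu P\le\frac1{12}$. Give $\mathbb C^J$ the real inner product $\langle p,z\rangle=\operatorname{Re}\sum_j\bar p_jz_j$.

**Step 1: a cycle of a convex function.** For $1\le j\le J$ and $t\in\mathbb Z$, define
$$\zeta_j=e^{2\pi i/2^j},\qquad A_j=\frac{\gamma2^j}J,\qquad w_j(t)=\frac{-\eta\,\zeta_j^t}{\zeta_j-\alpha},\qquad p_j(t)=\frac{A_j}\gamma(1-\beta\zeta_j^{-1})\zeta_j^t.$$
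These sequences have period $P$ and satisfy $|w_j|\le1$ and $|p_j|\le8/J$. They obey the recursions of Muon:
$$w_j(t+1)=\alpha w_j(t)-\eta\zeta_j^t,\qquad A_j\zeta_j^t=\beta A_j\zeta_j^{t-1}+\gamma p_j(t).\tag{8}$$
We claim that for $|k|\le P/2$,
$$\langle p(t),w(t+k)-w(t)\rangle=\frac\eta J\sum_{j=1}^J2^j\operatorname{Re}\Big[\Big(\beta-\frac{1-\alpha\beta}{\zeta_j-\alpha}\Big)(\zeta_j^k-1)\Big]\le-\frac{\eta|k|}{2J}.\tag{9}$$
The equality is direct substitution, and the case $k=0$ is trivial. If $J=1$ and $k=\pm1$, the sum equals $-4(1+\beta)/(1+\alpha)\le-3$.

Let $J\ge2$ and $k\ne0$. Every term $2^j\beta\operatorname{Re}(\zeta_j^k-1)$ is nonpositive. The one with $2^{j-2}<|k|\le2^{j-1}$ is at most $-\beta2^j\le-|k|$. For the remaining terms, use $|\zeta_j^k-1|\le|k||\zeta_j-1|$, $|\zeta_j-\alpha|\ge\sqrt\alpha\,|\zeta_j-1|$ and $1-\alpha\beta\le2\mu$. They total at most $4\sqrt2\,\mu P|k|\le|k|/2$. This proves (9).

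Define $f_0(z)=\max_{0\le t<P}\langle p(t),z-w(t)\rangle$. By (9), $f_0(w(t))=0$ and the maximizer there is unique, so $\nabla f_0(w(t))=p(t)$. Since $w$ has mean zero over a period, averaging (9) over $-P/2<k\le P/2$ gives
$$f_0(0)\le-\frac{\eta P}{8J}.\tag{10}$$

**Step 2: entering the cycle from zero momentum.** Let $m=P/2$, and shift time so that the run starts at $t=-m$. During the first $m$ steps the gradient will be the constant
$$p_j^*=\frac{A_j\zeta_j^{-1}}{1-\beta^m}.$$
It satisfies $|p_j^*|\le4/J$, because $1-\beta^m\ge\gamma m/2$.

Put $z(t)=w(t)$ for $t\ge-1$. For $-m\le t<-1$, define $z(t)$ backward by $z_j(t+1)=\alpha z_j(t)-\eta\zeta_j^{-1}$. Such times exist only if $J\ge2$. In that case $|w_j|\le\sqrt2\,\eta P/4\le\frac1{30}$ and $\alpha^m\ge\frac{23}{24}$, so $1+|z_j(t)|\le\frac{31}{30}\alpha^{-m}<2$. Hence, for all $t\ge-m$,
$$\|z(t)\|_\infty\le1,\qquad\|z(t)-z(0)\|_\infty\le2\min(\eta|t|,1).$$

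Add a real clock coordinate $\tau(t)=\alpha^{t+m}-1$, which obeys $\tau(t+1)=\alpha\tau(t)-\eta$. Let $\tau^*$ be the midpoint of $\tau(-1)$ and $\tau(0)$. Since $\alpha^m\ge\frac12$, we have $|\tau(t)-\tau^*|>\frac14\min(\eta|t|,1)$. Define the convex function
$$f(z,\tau)=\max\big\{f_0(z),\ \langle p^*,z-z(0)\rangle+128(\tau-\tau^*)\big\}.$$
At $z(t)$, each of the two terms depending on $z$ has modulus at most $8\|z(t)-z(0)\|_\infty$. The clock term has modulus strictly greater than twice this. So along the path $(z(t),\tau(t))$:

- for $t<0$, we have $f>0$ and $\nabla f=(p^*,128)$;
- for $t\ge0$, we have $f=0$ and $\nabla f=(p(t),0)$.

**Step 3: a linear layer.** Let the input and output space be $\mathbb C^J\oplus\mathbb C^J\oplus\mathbb R$, of real dimension $4J+1$. Draw a label $y=(\sigma,v)$ uniformly from $\{1,2\}\times\{\pm1,\pm i\}^J$, and let $\sigma'=3-\sigma$. The input equals $v/\sqrt J$ in copy $\sigma$, zero in copy $\sigma'$, and $1$ in the last coordinate. Put $\lambda=A_J/2$. For an output $h=(h^{(1)},h^{(2)},h^{(0)})$, set
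$$g(h,y)=f\big(\sqrt J\,\bar v\odot h^{(\sigma)},\,h^{(0)}\big)+\lambda\sqrt J\operatorname{Re}\big(v_Jh_J^{(\sigma')}\big).$$
This loss is convex and $130$-Lipschitz.

Call the two $j$th complex coordinates *block* $j$. On block $J$, define the real-linear map $S(u_1,u_2)=(\bar u_2,\bar u_1)$. Let $\theta_t$ multiply block $j$ by $z_j(t)$ and the last coordinate by $\tau(t)$. Every example then evaluates $f$ at $(z(t),\tau(t))$, and the last term of $g$ vanishes. So $\mathcal L$ is differentiable at $\theta_t$, and $\mathcal L(\theta_t)\ge0$.

We check by induction that $(\theta_t)$ is the trajectory of Muon. Suppose $\nabla f=(p,s)$ at the current point. The $v_j$ are independent with $\mathbb Ev_j=\mathbb Ev_j^2=0$. It follows that $G(\theta_t)$ is block diagonal. It acts as $p_j/4$ on block $j<J$, as $(p_J+\lambda S)/4$ on block $J$, and as $s$ on the clock.

Let $\chi_t=1-\beta^{t+m+1}$. By (8) and the choice of $p^*$, the matrix $4M_t$ acts on block $j$ as multiplication by
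$$\frac{\chi_t}{\chi_{-1}}A_j\zeta_j^{-1}\quad(t\le-1),\qquad A_j\zeta_j^t\quad(t\ge-1),$$
with the additional term $\chi_t\lambda S$ on block $J$. The clock entry of $M_t$ is always positive.

Block $J$ thus has the form $a\zeta+bS$, with $|\zeta|=1$ and $a>b\ge0$. The real-linear map $\bar\zeta S$ is symmetric and orthogonal, so $a+b\bar\zeta S$ is positive definite. Hence $a\zeta+bS=\zeta(a+b\bar\zeta S)$ has polar factor $\zeta$. Consequently $U_t$ multiplies block $j$ by $-\zeta_j^{\max(t,-1)}$ and the clock by $-1$. This produces exactly $\theta_{t+1}$.

**Step 4: a better point.** Let $\theta^*\in\mathcal B$ act as $-S$ on block $J$, as $-1$ on the clock, and as zero elsewhere. Then $\mathcal L(\theta^*)=f(0,-1)-\lambda$. The second term in the maximum defining $f(0,-1)$ is at most $4-64$. By (10),
$$\mathcal L(\theta^*)\le-\frac{\eta P}{8J}-\frac{\gamma P}{2J}\le-\frac{\mu P}{8J}\le-\frac1{192J}.\qquad∎$$

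## C Other architectures

Consider a computation with a fixed number of nodes $u_0=x,u_1,\dots,u_N$, the last being the output. Each node is a vector or matrix in natural units, measured in the Frobenius norm. Each $u_i$ with $i\ge1$ has one of three forms:

1. $u_i=W_\ell u_j$ with $j<i$. The same weight matrix may appear at several nodes.
2. $u_i=\phi_i(u_j)$ entrywise, with $j<i$. Here $\phi_i$ is a difference of convex $\Lambda$-Lipschitz functions, and it sends the zero array to an array of norm at most $\Lambda$.
3. $u_i=F_i(u_0,\dots,u_{i-1})$, where $F_i$ has no parameters. On each ball, $F_i$ and its first two derivatives are bounded independently of width.

The third form includes constants, residual sums, patch extraction for a fixed kernel size, and normalization $u\mapsto u/\sqrt{\|u\|_2^2+\epsilon_0}$ with fixed $\epsilon_0>0$. It also includes softmax attention with logits divided by the head dimension, when the number of heads and the context length are fixed. In natural units, such attention is a composition of bounded bilinear maps and a fixed smooth function.

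**Proposition 5.** Under Assumption 2, Theorems 1 and 2 hold for these architectures. Here $n$ is the largest dimension of a weight matrix, and $C$ also depends on $N$ and on the bounds for the $F_i$.

*Proof.* The MLP structure was used in four places. Let $\delta_i$ be the backpropagated gradient at node $i$.

Lemma 1 follows by forward and backward induction over the nodes.

For Proposition 4, write each $\Delta u_i$ as its linearization at time $t$ plus a remainder $\rho_i$. Backpropagation gives the analogue of (6): $\langle\delta_N,\Delta u_N\rangle$ equals the example's gradient paired with $\Delta\theta$, plus $\sum_i\langle\delta_i,\rho_i\rangle$. At nodes of the first and third forms, $\|\rho_i\|_F\le C\|\Delta\theta\|_*^2$. At nodes of the second form, Lemma 2 applies to each entry as before.

Finally, the gradient for $W_\ell$ is a sum of terms $\mathbb E_{x,y}[\delta_iu_j^\top]$, one for each node that uses $W_\ell$. Here $\delta_i$ is bounded, $u_j$ is bounded and Lipschitz in $\theta$, and $\|\delta u^\top\|_{\rm nuc}\le\|\delta\|_F\|u\|_F$. Proposition 3 and the bound on $S_t$ in Appendix A therefore apply term by term. ∎
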